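# Statistically Consistent Inverse Optimal Control with Unknown Perception: Identifiability from Random Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal control (IOC) infers an objective function from observed behavior, but behavior also reflects what the agent can perceive. We show that a random time horizon separates the two, without any model of perception. The setting is a nonsingular nonlinear stochastic plant with Gaussian input noise, a quadratic control cost, and sufficiently varied initial conditions. The agent bases its first command on announced information only. Afterwards it uses a feedback law that is optimal within an unknown set, which allows for arbitrary sensors, delays and memory limits. If every horizon occurs, we prove that a measurable, square integrable state cost is identified up to shaping terms, which affect no agent's behavior. A single linear condition suffices: given the announced information, the first executed input is uncorrelated with the realized cost. If one horizon is missing, identifiability can fail, even between two optimal linear-quadratic agents. We also give a convex estimator that uses four repetitions of each experimental condition. Over a compact convex class of costs and under a moment bound, it is consistent uniformly over all agents. For finite-dimensional classes it attains the parametric rate, again uniformly.

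## 1 Introduction

Inverse optimal control (IOC) goes back to Kalman [1] and asks which objective makes an observed behavior optimal. For noisy data one wants an estimator that is both statistically consistent and computable by convex optimization. Zhang, Ringh, Jiang, Li and Hu [2] constructed one for linear-quadratic tracking, with the aim of reading personal preferences from human arm movements. They modeled the time horizon as random in order to handle records of unequal length. Linear-quadratic IOC has since been developed for indefinite costs [3], unknown targets [4] and unknown dynamics [5]. Consistent estimators for nonlinear systems appear in [6, 7], where [6] leaves identifiability of the cost open. Identifiability for entropy-regularized agents is studied in [8].

In these works the agent knows the current state. Humans do not. Their senses are delayed and noisy, and they sometimes move just to see better. A person may leave an error uncorrected because it is cheap, or because it went unnoticed. Already a one-step delay makes the estimator of [2] inconsistent (Sec. 4.1). Methods for partially observing agents therefore specify a sensor model, at least up to parameters [9–12]. The closest one, [12], maximizes an approximate likelihood and separates perception from cost in simulations. Without such a model, preferences in discrete choice are in general only partially identified [13], and for a completely unrestricted planner they are not identified at all [14]. To our knowledge, no earlier result identifies a general cost in a nonlinear control problem while leaving the agent's perception unspecified.

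Here we obtain such a result by using the random horizon of [2] as a source of information. We prove the following under the assumptions of Sec. 2.

1. If every horizon occurs, the state cost is identified up to shaping, whatever the agent perceives after its first command (Theorem 1). For a controllable linear plant of order $n$, the $n$ shortest horizons determine a continuous tracking loss up to a constant (Corollary 1).
2. For general time-varying costs, no horizon can be left out (Theorem 2 and Sec. 4.3).
3. Given repeated trials, a compact convex class of costs and a moment bound, a convex estimator is consistent uniformly over all agents. It has the parametric rate for finite-dimensional classes (Theorem 3).

Some of our assumptions are stronger than those of [2]. We need Gaussian input noise, initial conditions with a density, and short horizons as well as long ones.

Several ingredients are known. Our optimality condition is a likelihood-ratio gradient [15]. Rewards were fitted by annihilating the gradient of a parametrized policy in [16], and a zero-covariance rule for behavior appears in [17]. Moment conditions that need only part of an agent's information are classical in econometrics [18]. Shaping is from [19], Corollary 2 uses Slutsky symmetry as in [20], and the estimator is a minimax moment estimator in the spirit of [21]. The new steps are an induction over horizons that eliminates the unknown feedback law (Lemma 4), and the observation that optimality alone supplies the excitation this induction needs (Lemma 2).

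*Notations:* We write $s:t$ for $s,\dots,t$, $\|\cdot\|$ for the Euclidean norm, and $|E|$ for the Lebesgue outer measure of a set $E$. All functions are Borel. Densities and "a.e." refer to Lebesgue measure, except that "almost every condition" refers to the distribution of the condition $c$ defined below.

## 2 Problem formulation

Consider the plant

$$x_{t+1}=f_t(g_t,b_t,\xi_t),\qquad g_t=g(x_t),\qquad b_t=h(x_t)+a_t,\qquad a_t=u_t+w_t. \tag{1}$$

Here $x_t\in\mathbb R^n$ is the state, $g_t\in\mathbb R^p$, $u_t\in\mathbb R^m$ is the agent's command, and $a_t$ is the executed input. The input noise is $w_t$, and $\xi_t$ is further process noise. The form (1) says that one component of the state adds to the input. It covers two situations.

- **Additive input.** Let $x_{t+1}=F(x_t)+Ba_t$, where $F$ is a diffeomorphism and $B$ has full column rank. Define $g,h$ by $F(x)=B_\perp g(x)+Bh(x)$, where $[B_\perp\ B]$ is invertible. The plant of [2] is the case $F(x)=Ax$.
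- **General input with an initial push.** Let $x_{t+1}=F_t(x_t,v_t+a_t,\xi_t)$, where $v_t$ is an announced input, applied for instance by a robot, that vanishes after the first step. Append $v$ to the state and put $g(x,v)=x$ and $h(x,v)=v$.

As in [2], all trials end at time $\nu$ and start at a random time $\tau\in 1:\nu-1$, so the horizon is $N=\nu-\tau+1$. Each trial has a random *condition* $c=(\tau,\gamma,z)$, known to both agent and observer. The initial state satisfies

$$(g(x_\tau),h(x_\tau))=(\gamma,z)+\varepsilon .$$

The case $\varepsilon=0$ describes an agent that knows where it starts.

A *cost* is a sequence $q=(q_2,\dots,q_\nu)$ of real functions on $\mathbb R^n$ that are bounded below. Tracking a reference $r_t$ corresponds to $q_t(x)=\ell(x-r_t)$. A *feedback law* $\pi$ is a sequence of maps

$$u_t=\pi_t(x_{\tau+1:t},\varepsilon,\zeta),\qquad t=\tau+1:\nu-1,$$

where $\zeta$ collects the agent's sensory noise and other internal randomness.

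An *agent* has a cost $\bar q$ and, for each $(\tau,\gamma)$, a set $\Pi(\tau,\gamma)$ of feedback laws that it is able to use. Given $c$, it chooses its first command $u_\tau=u$ and its feedback law by solving

$$\min_{u\in\mathbb R^m,\ \pi\in\Pi(\tau,\gamma)} J_{\bar q}(c;u,\pi),\qquad J_q(c;u,\pi):=\mathbb E\sum_{t=\tau}^{\nu-1}\Big[q_{t+1}(x_{t+1})+\tfrac12\|u_t\|^2\Big]. \tag{2}$$

The sets $\Pi(\tau,\gamma)$ are unknown and arbitrary. For example, let the agent receive measurements $O_t(x_{\tau+1:t},\zeta)$, which may be delayed, quantized, or of state-dependent quality. If $\Pi$ consists of all causal functions of these, then (2) is the partially observed optimal control problem. Knowledge of $c$ and of $u$ enters through the choice of $\pi$. Smaller sets describe limited memory, linear controllers or fixed reflexes.

The model restricts perception in two ways only. No private information arrives before the first command, and the available feedback laws do not depend on $z$.

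**Assumption 1 (Random horizon).** $\mathbb P(\tau=t)>0$ for all $t=1:\nu-1$.

**Assumption 2 (Nonsingular plant).** If $(\gamma,b)$ has a density and is independent of $\xi_t$, then $g(f_t(\gamma,b,\xi_t))$ has a density.

This replaces the invertibility of $A$ in [2]. It always holds in the first situation above. In the second, it holds if $F_t(\cdot,\cdot,\xi)$ is a submersion for each $\xi$.

**Assumption 3 (Noise).** The elements $c,\varepsilon,\zeta,w_1,w_2,\dots,\xi_1,\xi_2,\dots$ are independent. The vectors $w_t$ and $\varepsilon$ are centered Gaussian, with covariances $\Sigma\succ0$ and $\Sigma_0\succeq0$, respectively.

Neither covariance needs to be known, and the laws of $\zeta$ and $\xi_t$ are arbitrary. We write $\lambda$ for the smallest eigenvalue of $\Sigma$.

**Assumption 4 (Excitation).** Given $\tau$, the pair $(\gamma,z)$ has a density, and the density of $\gamma$ is positive a.e.

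Note that $z$ may be confined to an arbitrarily small ball.

From each trial we record $(c,x_{\tau+1:\nu},a_{\tau:\nu-1})$. Commands and sensory signals are not recorded. For a known plant with additive input, $a_t=B^\dagger(x_{t+1}-F(x_t))$ can be computed from the state trajectory. Otherwise $a_t$ is measured, and the plant may be unknown. For any candidate $q$, the record gives the *realized cost*

$$S_q:=\sum_{t=\tau}^{\nu-1}\Big[q_{t+1}(x_{t+1})+\tfrac12\|a_t\|^2\Big].$$

**Assumption 5 (Optimal agent).** The agent's choice $(u(c),\pi(c))$ is measurable in $c$ and solves (2) for almost every condition. Moreover, $\mathbb E[S_{\bar q}^2]<\infty$.

Some changes of the cost cannot influence behavior. Call a sequence of functions $\delta=(\delta_2,\dots,\delta_\nu)$ *null from time $s$* if there are functions $D_s,\dots,D_\nu$ on $\mathbb R^p$, with $D_\nu=0$, such that

$$\mathbb E\big[\delta_{t+1}(x^+)+D_{t+1}(g(x^+))\big]=D_t(\gamma),\qquad x^+=f_t(\gamma,b,\xi_t), \tag{3}$$

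for $t=s:\nu-1$ and a.e. $(\gamma,b)$, the expectation converging absolutely. Every $\delta$ is null from time $\nu$. We call $\delta$ *null* if it is null from time $1$. This is the finite-horizon form of potential-based shaping [19].

Our problem is the following: *from the records, and without knowing $\Pi$, determine $\bar q$ up to a null sequence and estimate it consistently.*

## 3 Main results

Call $\delta$ *square integrable* if $\mathbb E\sum_{t>\tau}\delta_t(x_t)^2<\infty$ under the distribution of the records. By Assumption 5, $\bar q$ is square integrable. For square integrable $q$ and $\delta$, put

$$C_q(c):=\operatorname{cov}(a_\tau,S_q\mid c),\qquad \Delta_\delta:=\sum_{t>\tau}\delta_t(x_t),\qquad T\delta(c):=\operatorname{cov}(a_\tau,\Delta_\delta\mid c).$$

Since $u_\tau$ is a function of $c$, we have $C_q=\mathbb E[w_\tau S_q\mid c]$ and $T\delta=\mathbb E[w_\tau\Delta_\delta\mid c]$.

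Let $\sigma(c):=\mathbb E[S_{\bar q}^2\mid c]^{1/2}$. Call $c$ *regular* if $\sigma(c)<\infty$ and the agent's choice solves (2). Almost every condition is regular.

**Lemma 1 (Optimality condition).** *Under Assumptions 3 and 5, every regular $c$ satisfies $C_{\bar q}(c)=0$. Moreover, if $\|e\|^2\le\lambda$, then*

$$J_{\bar q}(c;u(c)+e,\pi(c))\le J_{\bar q}(c;u(c),\pi(c))+\sigma(c)\|e\|^2/\lambda. \tag{4}$$

*Proof.* Fix $c$. For any choice of the agent, $\mathbb E\|a_t\|^2=\mathbb E\|u_t\|^2+\operatorname{tr}\Sigma$. Hence $J_{\bar q}$ and $\mathbb E S_{\bar q}$ differ by a constant.

Keep $\pi(c)$ fixed. Then $S_{\bar q}$ is a function of $a_\tau$ and of noise that is independent of $w_\tau$. Adding $e$ to the first command therefore changes $\mathbb E S_{\bar q}$ into $\mathbb E[S_{\bar q}L_e]$, where

$$L_e=\exp(e^T\Sigma^{-1}w_\tau-\kappa/2),\qquad \kappa=e^T\Sigma^{-1}e .$$

For $\kappa\le1$ we have $\mathbb E(L_e-1-e^T\Sigma^{-1}w_\tau)^2=\exp(\kappa)-1-\kappa\le\kappa^2$. By Cauchy–Schwarz, the change in $J_{\bar q}$ differs from $e^T\Sigma^{-1}C_{\bar q}(c)$ by at most $\sigma(c)\kappa$. The change is nonnegative for all $e$, so the linear term vanishes. Then (4) follows from $\kappa\le\|e\|^2/\lambda$. ∎

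Thus the input noise tries out deviations from the first command, and the records show what they cost, including their effect on what the agent later perceives. Since $C_q$ is affine in $q$, Lemma 1 suggests the convex problem

$$\min_q\ \mathbb E\|C_q(c)\|^2 \tag{5}$$

over square integrable costs. Its value is zero, and $C_q=T(q-\bar q)$.

We need three lemmas to find all solutions of (5). The first shows that an optimal agent cannot cancel the variation in $z$. Put $y(c):=z+u(c)$.

**Lemma 2 (Optimality gives excitation).** *Let Assumptions 3 and 5 hold, and fix $(\tau,\gamma)$ and $L>0$. Let $Z_L$ be the set of $z$ for which $c=(\tau,\gamma,z)$ is regular and $\sigma(c)\le L$. Then, for every Borel set $E\subset\mathbb R^m$,*

$$|\{z\in Z_L: y(c)\in E\}|\le(2L/\lambda)^m|E|.$$

*Proof.* Take distinct $z,z'\in Z_L$, with choices $(u,\pi)$ and $(u',\pi')$ and optimal values $V$ and $V'$. Put $d=z'-z$, $y=z+u$ and $y'=z'+u'$, and let $\|e\|^2\le\lambda$.

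At $z'$ the agent could choose $(u+e-d,\pi)$. This gives the same $b_\tau$, and hence the same continuation, as the choice $(u+e,\pi)$ at $z$. Only the cost of the first command differs, so (4) yields

$$V'\le V+L\|e\|^2/\lambda-(u+e)^Td+\tfrac12\|d\|^2 .$$

Exchanging $z$ and $z'$ and replacing $e$ by $-e$ gives

$$V\le V'+L\|e\|^2/\lambda+(u'-e)^Td+\tfrac12\|d\|^2 .$$

The sum of the two inequalities is

$$(y'-y)^Td\ge2e^Td-2L\|e\|^2/\lambda .$$

Choose $e=\rho d/\|d\|$ with $\rho=\min\{\lambda\|d\|/(2L),\sqrt\lambda\}$. The right side is then at least $\rho\|d\|$, so $\|y'-y\|\ge\rho$.

Consequently $z\mapsto y$ is injective on $Z_L$, and its inverse is $2L/\lambda$-Lipschitz on sets of diameter less than $\sqrt\lambda$. Split $E$ into countably many Borel pieces of such diameter. The claim follows because a Lipschitz map in $\mathbb R^m$ multiplies outer measure by at most the $m$th power of its Lipschitz constant [22]. ∎

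Let $\mathcal F_t$ be the $\sigma$-algebra generated by $(c,\varepsilon,\zeta,w_{1:t},\xi_{1:t-1})$. Then $g_t$ and $b_t$ are $\mathcal F_t$-measurable, as is $x_t$ for $t>\tau$, while $\xi_t$ is independent of $\mathcal F_t$.

**Lemma 3 (Null sequences).** *Let Assumptions 2 and 3 hold, let $\delta$ be null from time $s$, and fix $\tau\le s$. For a.e. $\gamma$, the following holds simultaneously for all $z$, all $u$ and all feedback laws $\pi$. If the positive or the negative part of $\sum_{t>s}\delta_t(x_t)$ is integrable, then*

$$\mathbb E\Big[\sum_{t>s}\delta_t(x_t)\,\Big|\,\mathcal F_s\Big]=D_s(g_s).$$

*Proof.* We first deal with the exceptional sets in (3). Consider a reference system in which $b_{\tau:\nu-1}$ are independent standard Gaussian vectors. If $\gamma$ is drawn from a positive density, Assumption 2 shows inductively that each $(g_t,b_t)$ has a density. So for a.e. fixed $\gamma$, the reference system avoids the exceptional sets almost surely.

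Fix such a $\gamma$. The sequence $(g_t,b_t)$ is a function of $(\varepsilon,\xi,b)$ that does not involve $(z,u,\pi)$. Under any $(z,u,\pi)$, the vector $b_t$ equals $w_t$ plus a function of $(\varepsilon,\zeta,\xi,b_{\tau:t-1})$. Hence $b_{\tau:\nu-1}$ has a density given $(\varepsilon,\zeta,\xi)$, and the exceptional sets are again avoided almost surely.

Now let $X_t=\sum_{j=s+1}^t\delta_j(x_j)+D_t(g_t)$ for $t=s:\nu$. By (3), integrating $X_{t+1}$ over $\xi_t$ gives $X_t$. If the positive part of $X_\nu$ is integrable, then by Jensen's inequality so is that of every $X_t$. The tower property then gives $\mathbb E[X_\nu\mid\mathcal F_s]=X_s$. The negative part is handled in the same way. ∎

The next lemma is where the random horizon enters. At the last time where $\delta$ fails to be null, the feedback law drops out of the covariance.

**Lemma 4 (Elimination of the feedback law).** *Let Assumptions 1–5 hold, and let $\delta$ be square integrable and not null. There are a time $s$, a function $\Lambda(\gamma,y)$ and a set $\Gamma\subset\mathbb R^p$ of positive measure, none of which depends on the agent, such that:*

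*(i) for $\gamma\in\Gamma$, the function $\Lambda(\gamma,\cdot)$ is real analytic and not constant;*

*(ii) $T\delta(c)=\Sigma\,\nabla_y\Lambda(\gamma,y(c))$ almost surely on $\{\tau=s\}$.*

*Proof.* Choose $s$ such that $\delta$ is null from time $s+1$ but not from time $s$, and fix corresponding functions $D_{s+1},\dots,D_\nu$. Let $H(\gamma,b)$ be the left side of (3) for $t=s$, with $H=0$ where the expectation does not converge absolutely.

By Assumption 1 we may condition on $\tau=s$. Lemma 3 gives

$$\mathbb E[\Delta_\delta\mid\mathcal F_{s+1}]=\delta_{s+1}(x_{s+1})+D_{s+1}(g_{s+1}),$$

and this variable is square integrable. The pair $(g_s,b_s)$ has an a.e. positive density by Assumptions 3 and 4. It follows that the expectation defining $H$ converges absolutely a.e., and that

$$\mathbb E[\Delta_\delta\mid\mathcal F_s]=H(g_s,b_s)=H\big((\gamma,y(c))+\eta\big),\qquad \eta:=\varepsilon+(0,w_s). \tag{6}$$

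Define $\Lambda(\gamma,y):=\mathbb E\,H((\gamma,y)+\eta)$. For almost every condition, the variable (6) has a finite second moment given $c$. With $L_e$ as in Lemma 1,

$$\Lambda(\gamma,y(c)+e)=\mathbb E\big[H((\gamma,y(c))+\eta)\,L_e\mid c\big].$$

By Cauchy–Schwarz, this converges absolutely for every $e$. Up to the factor $\exp(-\kappa/2)$ it is a Laplace transform, so it is analytic in $e$. By Assumption 4, $\Lambda(\gamma,\cdot)$ is thus analytic for a.e. $\gamma$. Differentiating at $e=0$ and using (6) proves (ii).

Let $\Gamma$ be the set of $\gamma$ for which $\Lambda(\gamma,\cdot)$ converges absolutely everywhere, and hence is analytic, but is not constant. It remains to show that $|\Gamma|>0$.

Suppose that $|\Gamma|=0$. Fix $e$ and put $H_e(\gamma,b)=H(\gamma,b+e)-H(\gamma,b)$. Then $\mathbb E H_e(v+\eta)=0$, with absolute convergence, for a.e. $v\in\mathbb R^{p+m}$. The vector $\eta$ is a nondegenerate Gaussian on some subspace $U$. On almost every coset of $U$, the product of $H_e$ with a Gaussian density therefore has a Laplace transform that converges absolutely and vanishes a.e. The domain of absolute convergence is convex, so the transform exists and vanishes everywhere. Uniqueness of Laplace transforms gives $H_e=0$ a.e.

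Since $e$ was arbitrary, Fubini's theorem provides a $b_0$ with $H(\gamma,b)=H(\gamma,b_0)$ for a.e. $(\gamma,b)$. Then $D_s:=H(\cdot,b_0)$ makes $\delta$ null from time $s$, a contradiction. ∎

**Theorem 1 (Identifiability with unknown perception).** *Let Assumptions 1–5 hold. For a square integrable cost $q$, the following are equivalent.*

*(a) $q$ solves (5), that is, $\operatorname{cov}(a_\tau,S_q\mid c)=0$ almost surely.*

*(b) $q-\bar q$ is null.*

*(c) For almost every condition there is a finite number $k(c)$ such that $J_q(c;u,\pi)=J_{\bar q}(c;u,\pi)+k(c)$ for all $u$ and all feedback laws $\pi$.*

*(d) The distribution of the records is also generated by an agent with cost $q$, in some model of the form (1)–(2) that satisfies Assumptions 3 and 5.*

*Proof.* (a)⇒(b). Let $\delta=q-\bar q$, so that $T\delta=C_q=0$ by Lemma 1. Suppose that $\delta$ is not null, and take $s,\Lambda,\Gamma$ from Lemma 4.

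A real analytic function on $\mathbb R^m$ that is not identically zero vanishes only on a set of measure zero [23]. So for $\gamma\in\Gamma$, the set $E_\gamma=\{y:\nabla_y\Lambda(\gamma,y)=0\}$ has measure zero. By Lemma 2 with $L=1,2,\dots$, so does the set of $z$ for which $c=(s,\gamma,z)$ is regular and $y(c)\in E_\gamma$. By Assumption 4 and Lemma 4(ii), $T\delta\ne0$ almost surely on the event $\{\tau=s,\ \gamma\in\Gamma\}$. This event has positive probability, a contradiction.

(b)⇒(c). Apply Lemma 3 with $s=\tau$ and put $k(c)=\mathbb E[D_\tau(g_\tau)\mid c]$, which does not depend on $(u,\pi)$. This number is finite for almost every condition, because $\Delta_\delta$ is integrable under the agent's own choice.

Now take any $(u,\pi)$. If both objectives are infinite, there is nothing to prove. If one is finite, then $\Delta_\delta$ has an integrable positive or negative part, since costs are bounded below. Lemma 3 gives $\mathbb E\Delta_\delta=k(c)$, and the identity follows.

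(c)⇒(d). Keep the plant and the sets $\Pi$. The original choices remain optimal for $q$.

(d)⇒(a). Apply Lemma 1 to the second model. The function $C_q$ depends only on the distribution of the records. ∎

By (c), the remaining ambiguity would persist even if the agent's perception were known. It is also harmless when the cost is used to design a controller for the same plant, whichever sensors that controller has. For time-invariant costs and controllable plants it reduces to a constant.

**Corollary 1 (Tracking and regulation).** *Let Assumptions 3–5 hold. Let $\bar q_t(x)=\bar\ell(x-r_t)$ and $q_t(x)=\ell(x-r_t)$ be square integrable costs with $\bar\ell,\ell$ continuous. Suppose that the horizons $N=2:k+1$ have positive probability and that one of the following holds.*

*(i) The plant is $x_{t+1}=Ax_t+Ba_t$, where $A$ is invertible, $B$ has full column rank, and $[B\ AB\ \cdots\ A^{k-1}B]$ has rank $n$.*

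*(ii) The plant has additive input, $r_t$ is constant, and from some state the set reachable in exactly $k$ steps is dense.*

*(iii) We have $k=2$ and $x=(\theta,\mu)\in\mathbb R^{2m}$, and the plant is $\theta_{t+1}=\theta_t+G(\theta_t)\mu_t$, $\mu_{t+1}=h(\theta_t,\mu_t)+a_t$, with $G,h$ continuous and $G$ invertible.*

*Then $q$ solves (5) if and only if $\ell-\bar\ell$ is constant.*

Case (iii) contains the Euler discretization of a fully actuated rigid arm, written in angles and momenta.

*Proof.* Sufficiency is clear. For necessity, note that Assumption 2 holds in each case. In (iii) we take $g(\theta,\mu)=\theta+G(\theta)\mu$ and $f(\gamma,b)=(\gamma,b)$.

Apply Theorem 1 to the trials with $\tau\ge\nu-k$, and put $d=\ell-\bar\ell$. There is no noise $\xi_t$, and all maps are continuous. By backward induction and Assumption 2, the $D_t$ can therefore be chosen continuous, with (3) valid everywhere. Hence, for $t\ge\nu-k$ and every $x_t$,

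$$\sum_{j>t}d(x_j-r_j)\ \text{ does not depend on }a_{t:\nu-1}. \tag{7}$$

(i) Let $U_j$ be the range of $[B\ \cdots\ A^{j-1}B]$, with $U_0=\{0\}$. Suppose that $d$ is invariant under translations in $U_{j-1}$, where $j\le k$. Take $t=\nu-j$ in (7) and add $e$ to $a_t$. All states before $x_\nu$ move within $U_{j-1}$, while $x_\nu$ moves by $A^{j-1}Be$. Since $A$ is invertible, $x_\nu$ is arbitrary. So $d$ is invariant under $U_j$, and by induction under $U_k=\mathbb R^n$.

(ii) By (7) and time invariance, the sums over the first $k$ and over the first $k-1$ steps from a given state are independent of the inputs. So is their difference. Thus $d$ is constant on a dense set.

(iii) For $t=\nu-1$, (7) shows that $d$ depends only on $\theta$. For $t=\nu-2$, varying $a_t$ leaves $\theta_{\nu-1}$ fixed and moves $\theta_\nu$ over all of $\mathbb R^m$. So $d$ is constant. ∎

As in [2], we have normalized the control weight to the identity. Any known weight reduces to this by a change of input coordinates. An unknown weight can be recovered as well, except in one situation that is visible in the data.

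**Corollary 2 (Unknown control weight).** *Consider two agents on the same plant, with state costs $\bar q,q$ and control costs $\frac12u^T\bar Ru$ and $\frac12u^TRu$, where $\bar R,R\succ0$. Let both satisfy Assumptions 1–5, with an a.e. positive density of $(\gamma,z)$, and let them generate the same distribution of records. Then one of the following holds.*

*(i) $R=\alpha\bar R$ for some $\alpha>0$, and $q-\alpha\bar q$ is null.*

*(ii) There is a nontrivial splitting $\mathbb R^m=U_1\oplus U_2$ with the following property. For each $\tau$, a.e. $\gamma$ and $i=1,2$, the $U_i$-component of $\mathbb E[a_\tau\mid c]$ is a.e. a function of the $U_i$-component of $z$.*

*Proof.* Choose input coordinates in which $\bar R=I$ and $R=\operatorname{diag}(\rho_1,\dots,\rho_m)$. If all $\rho_i$ are equal, Theorem 1 gives (i).

Otherwise fix $(\tau,\gamma)$. Both agents have the same $y=z+\mathbb E[a_\tau\mid c]$. The optimal value of the second agent has the form

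$$V(z)=\inf_{y,\pi}\big[\tfrac12(y-z)^TR(y-z)+J^+(y,\pi)\big],$$

where the remaining cost $J^+$ does not involve $z$. So $\frac12z^TRz-V(z)$ is a finite convex function, and its gradient is $Ry$ a.e. For the first agent, $y$ is a gradient in the same way.

In the sense of distributions we get $\partial_iy_j=\partial_jy_i$ and $\rho_j\partial_iy_j=\rho_i\partial_jy_i$. Hence $\partial_iy_j=0$ whenever $\rho_i\ne\rho_j$. This proves (ii), with $U_1$ spanned by the coordinates where $\rho_i=\rho_1$ and $U_2$ by the others. ∎

The result in [2] needs only the longest horizon to occur. With unknown perception and general costs, the others are needed too.

**Theorem 2 (No horizon can be left out).** *Let Assumptions 2–5 hold, and let $\mathbb P(\tau=s)=0$ for some $s\in2:\nu-1$. Suppose that:*

*(i) the input matters at time $s$, that is, for some bounded $\psi$ the function $\mathbb E\psi(f_s(\gamma,b,\xi_s))$ is not a.e. equal to a function of $\gamma$;*

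*(ii) for all conditions with $\tau<s$, the agent's feedback law at time $s$ is one fixed state feedback $u_s=\phi(x_s)$.*

*Then the same distribution of records is generated by an agent whose cost differs from $\bar q$ by a bounded sequence that is not null.*

Condition (ii) holds for a fully informed agent that follows a dynamic programming solution.

*Proof.* Put

$$\delta_{s+1}=\psi,\qquad \delta_s(x)=-\mathbb E\,\psi\big(f_s(g(x),h(x)+\phi(x)+w_s,\xi_s)\big),$$

and $\delta_t=0$ for all other $t$. If $\delta$ were null, (3) and Assumption 2 would give $D_{s+1}=0$ a.e. Then (3) at $t=s$ would contradict (i).

Give the second agent the cost $\bar q+\delta$. For $\tau<s$, restrict $\Pi(\tau,\gamma)$ to its members that use $u_s=\phi(x_s)$. Every available choice then has $\mathbb E\Delta_\delta=0$. For $\tau>s$, keep $\Pi(\tau,\gamma)$ and note that $\Delta_\delta=0$. The original choices are thus available and optimal for the second agent. ∎

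The second agent in this proof acts out of habit at time $s$. Sec. 4.3 gives an example in which both agents use their sensors optimally.

We now turn to estimation. Suppose that $M$ conditions are drawn independently and that four conditionally independent trials are recorded for each. For the $i$th condition, label these trials by superscripts $1:4$ and put

$$\hat C^i_q=\tfrac12(a^1_\tau-a^2_\tau)(S^1_q-S^2_q),\qquad \hat T^i\delta=\tfrac12(a^3_\tau-a^4_\tau)(\Delta^3_\delta-\Delta^4_\delta).$$

Given the condition, these are independent and unbiased for $C_q$ and $T\delta$.

Fix a function $\omega\ge1$ on $\mathbb R^n$, and let $\|\delta\|_\omega=\max_t\sup_x|\delta_t(x)|/\omega(x)$.

**Assumption 6 (Model class).** The cost $\bar q$ lies in a known convex set $\mathbb G$ of costs that is compact for $\|\cdot\|_\omega$. Moreover, for some finite $K$,

$$\mathbb E[W^6]\le K,\qquad W:=\sum_{t=\tau}^{\nu-1}\big[\omega(x_{t+1})+\|a_t\|^2\big].$$

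The bounded set of quadratic costs in [2] is such a class, with $\omega=1+\|x\|^2$. A nonparametric example consists of all $q\ge0$ with $q_t(0)\le\varphi$ and $|q_t(x)-q_t(x')|\le\varphi(1+\|x\|+\|x'\|)\|x-x'\|$. It is compact for $\omega=1+\|x\|^3$ by the Arzelà–Ascoli theorem.

With $\mathbb D=\mathbb G-\mathbb G$, the estimator is

$$\hat q_M\in\arg\min_{q\in\mathbb G}\Psi_M(q),\qquad \Psi_M(q):=\max_{\delta\in\mathbb D}\frac1M\sum_{i=1}^M(\hat C_q^i)^T\,\hat T^i\delta . \tag{8}$$

The function $\Psi_M$ is a maximum of affine functions, so (8) is a convex problem. It involves no model of the plant or the sensors and no noise covariance, and it never solves (2).

For the analysis, fix the plant, the laws of $c,\varepsilon,w_t,\xi_t$, and $(\mathbb G,\omega,K)$. Let $\mathcal A$ be the family of all agents for which Assumptions 1–6 hold. Constants below are the same for all agents in $\mathcal A$. Write $\|\cdot\|_2$ for the $L^2$ norm of functions of $c$. Since $|\Delta_\delta|\le\|\delta\|_\omega W$, Cauchy–Schwarz gives

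$$\|T\delta\|_2\le\beta\|\delta\|_\omega,\qquad \beta=(\operatorname{tr}\Sigma)^{1/2}K^{1/6}. \tag{9}$$

Let $\mathcal N$ be the linear space of null sequences with $\|\delta\|_\omega<\infty$. By Lemma 3 with $s=\tau$, and since $g_\tau$ is independent of $w_\tau$, the operator $T$ vanishes on $\mathcal N$.

**Lemma 5 (Uniform identifiability).** *If $\|\delta\|_\omega<\infty$ and $\delta\notin\mathcal N$, then $\chi(\delta):=\inf_{\mathcal A}\|T\delta\|_2>0$.*

*Proof.* Take $s,\Lambda,\Gamma$ from Lemma 4. All probabilities below are conditional on $\tau=s$. Write $\mathbb P(\gamma\in\Gamma)=3\mu>0$.

Let $\Omega_L$ be the event that $\sigma(c)$, $\|y(c)\|$ and the conditional density of $z$ given $\gamma$ are all at most $L$. Assumption 6 bounds $\mathbb E\sigma(c)^2$ and $\mathbb E\|u(c)\|^2$ uniformly over $\mathcal A$. So there is an $L$ with $\mathbb P(\Omega_L)\ge1-\mu$ for all agents.

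For $r>0$, let $E_\gamma(r)=\{y:\|y\|\le L,\ \|\Sigma\nabla_y\Lambda(\gamma,y)\|\le r\}$. Lemmas 2 and 4 give

$$\mathbb P\big(\Omega_L,\ \gamma\in\Gamma,\ \|T\delta\|\le r\big)\le L\,(2L/\lambda)^m\ \mathbb E\big[\mathbf 1_\Gamma(\gamma)\,|E_\gamma(r)|\big].$$

The right side does not depend on the agent. It tends to zero as $r\to0$, by Lemma 4(i) and dominated convergence. Choose $r$ so that it is at most $\mu$. Then $\mathbb P(\|T\delta\|>r)\ge\mu$ for every agent. ∎

**Lemma 6 (Uniform law of large numbers).** *Let*

$$e_M=\sup_{q\in\mathbb G,\ \delta\in\mathbb D}\Big|\frac1M\sum_{i=1}^M(\hat C_q^i)^T\hat T^i\delta-\mathbb E[C_q^T\,T\delta]\Big|.$$

*Then $\sup_{\mathcal A}\mathbb E\,e_M\to0$. If $\mathbb G$ is finite-dimensional, then $\sup_{\mathcal A}\mathbb E\,e_M=O(M^{-1/2})$.*

*Proof.* The summands are i.i.d. with the stated mean. Let $\bar W$ be the sum of $W$ over the four trials, so that $\mathbb E\bar W^6\le4^6K$. Since $\|a_\tau\|\le W^{1/2}$, each summand and its Lipschitz constant in $(q,\delta)$ are bounded by a constant times $\bar W^3$.

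Cover $\mathbb G\times\mathbb D$ by $n_r$ balls of radius $r$. The variance bound at their centers gives $\mathbb E e_M\le\text{const}\cdot(n_rM^{-1/2}+r)$. Let $M\to\infty$ and then $r\to0$.

In finite dimension, the summand is a polynomial of degree at most two in the coordinates of $(q,\delta)$. Its finitely many coefficients have uniformly bounded variance, which gives the rate. ∎

**Theorem 3 (Uniform statistical consistency).** *Under Assumptions 1–6, problem (8) has a solution. Any measurable choice of solution satisfies*

$$\sup_{\mathcal A}\ \mathbb E\inf_{\delta\in\mathcal N}\|\hat q_M-\bar q-\delta\|_\omega\longrightarrow0\qquad\text{as }M\to\infty .$$

*If $\mathbb G$ is finite-dimensional, the left side is $O(M^{-1/2})$.*

*Proof.* A solution exists because $\Psi_M$ is continuous and $\mathbb G$ is compact. Put $\hat\delta=\hat q_M-\bar q\in\mathbb D$. Lemma 1 gives $\Psi_M(\bar q)\le e_M$, and so

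$$\mathbb E_c\big[(T\hat\delta)^T\,T\delta\big]\le\Psi_M(\hat q_M)+e_M\le2e_M\qquad\text{for all }\delta\in\mathbb D, \tag{10}$$

where $\mathbb E_c$ integrates over a new condition.

Taking $\delta=\hat\delta$ in (10) gives $\chi(\hat\delta)^2\le2e_M$. For $r>0$, the elements of $\mathbb D$ at distance at least $r$ from $\mathcal N$ form a compact set. The function $\chi$ is Lipschitz by (9) and positive on this set by Lemma 5, so it is at least some $\chi_r>0$ there. By Markov's inequality, $\hat\delta$ lies in this set with probability at most $2\mathbb E e_M/\chi_r^2$. Since $\mathbb D$ is bounded, Lemma 6 proves the first claim.

Now let $\mathbb D$ span a finite-dimensional space $\mathcal V$. Being convex and symmetric, $\mathbb D$ contains a ball of $\mathcal V$ with center zero and some radius $r_0>0$. Fix a complement $\mathcal V_1$ of $\mathcal V\cap\mathcal N$ in $\mathcal V$. By Lemma 5 and compactness, $\chi\ge\chi_0>0$ on the unit sphere of $\mathcal V_1$.

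Let $\delta_1$ be the $\mathcal V_1$-component of $\hat\delta$, so that $\hat\delta-\delta_1\in\mathcal N$ and $T\hat\delta=T\delta_1$. If $\delta_1\ne0$, take $\delta=r_0\delta_1/\|\delta_1\|_\omega$ in (10). This gives $r_0\chi_0^2\|\delta_1\|_\omega\le2e_M$, and Lemma 6 completes the proof. ∎

**Remark 1.** In the setting of Corollary 1(i), let $\bar\ell(x)=\frac12x^T\bar Qx$ and let $\mathbb G$ be the quadratic class of [2]. A constant quadratic form is zero, so $\mathcal V\cap\mathcal N=\{0\}$. The proof then gives $\mathbb E\|\hat Q_M-\bar Q\|_F=O(M^{-1/2})$ uniformly over $\mathcal A$. The exponent cannot be improved in general, since fully informed agents already form a regular parametric family.

**Remark 2.** Suppose the plant and the noise laws are known. By Theorem 1(c), the gap between the agent's expected cost and that of an optimal controller with full state feedback is the same for all solutions of (5). The loss caused by the agent's limitations is therefore identified, although the limitations were never modeled.

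## 4 Examples

The examples below are solved analytically. Throughout, $\varepsilon=0$.

### 4.1 A sensory delay looks like indifference

Let $x_{t+1}=x_t+a_t$, $\bar q_t(x)=\frac12\bar Qx^2$ with $\bar Q>0$, and $\nu=3$. Let $\tau$ be uniform on $\{1,2\}$. Let the initial state be independent of $\tau$ and centered Gaussian with variance $v$. The agent knows its initial state but senses with a delay of one step, so it never reacts to the noise.

Fix $Q$ in the population problem of [2] and minimize over the other variables. The matrix inequalities there are Bellman inequalities, and the Riccati solution makes them tight. The result is the recorded mean of $\frac12Q\sum x_t^2$ minus the mean optimal value of a fully informed agent with weight $Q$. This is convex in $Q$, and it is stationary when that agent reproduces the recorded mean of $\sum x_t^2$.

The closed-loop factors of the fully informed agent are $k_2=1/(1+Q)$ and $k_1=1/(1+Q+Qk_2)$. With $\mu(Q)=k_2^2+k_1^2+k_1^2k_2^2$, stationarity reads

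$$v\,\mu(Q)+\frac{\Sigma}{(1+Q)^2}=v\,\mu(\bar Q)+\Sigma .$$

The left side is strictly decreasing. It exceeds the right side at $Q=0$ and is below it at $Q=\bar Q$. So the minimizer lies in $(0,\bar Q)$, and it tends to zero as $\Sigma/v\to\infty$. For $\bar Q=1$ and $\Sigma=v$ it is about $0.44$.

In contrast, $C_q(c)=(Q-\bar Q)\,\Sigma\sum_{t>\tau}\mathbb E[x_t\mid c]$, which vanishes almost surely only for $Q=\bar Q$.

### 4.2 Moving in order to see

Keep this plant and cost, but let the agent see $x_2$ only when $x_2>0$. In a trial with $\tau=1$ and $y=x_1+u_1$, imperfect perception adds

$$\frac{\bar Q^2}{2(1+\bar Q)}\ \min_{\alpha\in\mathbb R}\mathbb E\big[(w_1-\alpha)^2\,\mathbf 1\{w_1\le-y\}\big]$$

to the expected cost. This term has a negative derivative in $y$, while the rest of the cost is even in $y$ when $x_1=0$. An agent that starts on the target therefore moves to the right, away from it. Certainty equivalence fails already for the first command, yet Lemma 1 and Theorem 1 apply unchanged.

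### 4.3 Not seeing versus not caring

Let $x^1,x^2,x^3$ denote a hand position, the next target and the current target, with

$$x^1_{t+1}=x^1_t+a_t,\qquad x^2_{t+1}=\xi_t,\qquad x^3_{t+1}=x^2_t,$$

where the $\xi_t$ are standard Gaussian. This is (1) with $g=x^2$ and $h=x^1$, and Assumption 2 holds. Suppose that no trial starts at time $s$.

The first agent sees the whole state and has $\bar q_t=\frac12(x^1)^2$. The second sees only $x^1$ once the trial has begun. Its cost is the same, except that $q_{s+1}=\frac12(x^1-x^3)^2$. Both use their information optimally.

If $\tau>s$, the two objectives coincide. If $\tau<s$, then $x^3_{s+1}=\xi_{s-1}$ is independent of the second agent's hand position, so its objective is the first one plus $\frac12$. The optimal law of the first agent uses only $x^1$. The two agents thus produce the same distribution of records. Their costs do not differ by a null sequence, because the left side of (3) at $t=s$ equals $\frac12\gamma^2-\gamma b$.

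## 5 Conclusion and future work

We have studied whether the preferences of an agent can be learned when its perception is unknown. Under the assumptions of Sec. 2, the findings are as follows.

1. When all horizons occur, one covariance condition identifies the state cost up to shaping. This holds for nonlinear plants, nonparametric costs and arbitrary sets of feedback laws.
2. Omitting a single horizon can make different costs indistinguishable, even among optimal linear-quadratic agents.
3. With four repetitions per condition and Assumption 6, a convex estimator is consistent uniformly over agents. It has the parametric rate for finite-dimensional classes.

The proofs use that the input noise is Gaussian and independent of the command, and that the first command rests on announced information. Signal-dependent noise and private initial information remain open. So does the question of which costs can be identified from long horizons alone.
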